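# Stochastic Bilevel Optimization with Heavy-Tailed Noise and Smooth Single-Use Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies nonconvex-strongly-convex bilevel optimization when the gradient noise has a bounded central moment of order $p\in(1,2]$. First-order methods subtract lower-level quantities computed at nearby points. The existing analysis bounds the two clipping biases separately, which gives a stochastic first-order oracle (SFO) complexity of $\tilde{\mathcal O}(\epsilon^{-\frac{4p-2}{p-1}})$. We ask how far these biases cancel when the sample functions are smooth but each sample can be queried only once, and we answer with matching upper and lower bounds. If every sample has a Lipschitz gradient, the complexity of finding an $\epsilon$-stationary point is $\tilde\Theta(\epsilon^{-5-\frac2p}+\epsilon^{-\frac p{p-1}})$. The first exponent becomes $4+4/p$ under mean-squared smoothness, and $6$ when the lower-level sample Hessians are also Lipschitz. In the last case, infinite variance costs at most logarithmic factors for all $p\ge6/5$. These are special cases of one formula, which is tight in the accuracy, the noise level and the initial gap. The lower bound holds for all randomized algorithms.

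## 1 Introduction

We study the bilevel problem
$$
\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$
where $f=\mathbb E[F(\cdot\,;\xi)]$ may be nonconvex and $g=\mathbb E[G(\cdot\,;\zeta)]$ is strongly convex in $y$. Classical methods for (1) use Hessian-vector products [2, 3], whereas fully first-order methods use gradients only [4, 5]. Under bounded variance, first-order methods find an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-6})$ SFO calls [5], and this exponent is optimal [6, 7, 8].

Liu and Luo [1] treated noise with a $p$-th bounded central moment ($p$-BCM). Their method N²SBA runs two inner loops of clipped stochastic gradient descent on independent samples. The two outputs are $\mathcal O(\epsilon)$ apart, and the difference of the lower-level gradients at these points is multiplied by a penalty of order $1/\epsilon$. Each loop is therefore solved to accuracy $\epsilon^2$. This costs $\epsilon^{-2p/(p-1)}$ samples in each of $\epsilon^{-2}$ outer steps.

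Yet the two loops clip nearly the same distribution, and only the difference of their errors is amplified. This suggests the following question.

> *If the sample functions are smooth, how much of the clipping bias cancels, even when no sample is ever evaluated at two points?*

Single use is the natural restriction when gradients come from an experiment or an environment whose randomness cannot be replayed. It rules out common random numbers, which are the usual way to exploit smooth samples. With sample reuse, the rate $\epsilon^{-4}$ is known for $p=2$ [9], and the rate $\epsilon^{-5p/(2p-2)}$ has been obtained under heavy tails with smoothness conditions on sample gradients and Hessians [10]. The single-level variance-reduced methods of [11, 12] also reuse samples.

We measure sample regularity by an index $s\in[0,\frac p{p-1}]$, where a smaller index means smoother samples. We propose paired-clipping stochastic bilevel approximation (PCSBA) and prove that it is near-optimal for every $s$. The part of the complexity that is specific to bilevel problems is
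$$
\tilde\Theta\Big(\Delta\,\sigma^2\,\epsilon^{-6-s\frac{2-p}{p}}\Big),
$$
where $\Delta$ is the initial gap and $\sigma$ is the noise level. Table 1 lists the standard cases. For $p<2$, each of them improves the exponent of N²SBA. In the last three rows, the exponent that diverges as $p\to1$ is paid only once, as the cost of a single gradient estimate. The lower bound shows that the cancellation is incomplete whenever $s>0$ and $p<2$.

**Table 1.** SFO complexity with one query per sample. Only the dependence on $\epsilon$ is shown. The last two columns give the exponent of $1/\epsilon$.

| Result | Condition on the samples | Complexity | $p=\frac32$ | $p=\frac65$ |
|---|---|---|---|---|
| N²SBA [1] | none | $\tilde{\mathcal O}(\epsilon^{-\frac{4p-2}{p-1}})$ | $8$ | $14$ |
| Ours, $s=\frac p{p-1}$ | gradients Lipschitz in $L^p$ | $\tilde\Theta(\epsilon^{-\frac{5p-4}{p-1}})$ | $7$ | $10$ |
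| Ours, $s=2$ | mean-squared smoothness | $\tilde\Theta(\epsilon^{-4-\frac4p}+\epsilon^{-\frac p{p-1}})$ | $20/3$ | $22/3$ |
| Ours, $s=1$ | Lipschitz gradients | $\tilde\Theta(\epsilon^{-5-\frac2p}+\epsilon^{-\frac p{p-1}})$ | $19/3$ | $20/3$ |
| Ours, $s=0$ | Lipschitz gradients and $\nabla^2G$ | $\tilde\Theta(\epsilon^{-6}+\epsilon^{-\frac p{p-1}})$ | $6$ | $6$ |

Two earlier works contain related forms of cancellation. Armacki et al. [13] symmetrize i.i.d. additive noise in single-level problems by subtracting an independent gradient taken at a reference point. The preprint [14] studies a scalar model-comparison problem. It shows that a moment bound on a contrast helps even without paired observations, and its lower bound shifts a rare tail component. Our two-point estimate and our hard noise follow the same principles. The bilevel problem additionally requires estimating derivatives along an adaptive trajectory, and proving that this cost must be paid $\Delta/\epsilon^2$ times.

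The lower bounds of [6, 7] multiply part of the objective by a rare Bernoulli weight, and their sample smoothness constants diverge as $\epsilon\to0$. Thus they do not apply here even for $p=2$. Our construction shows, in particular, that $\Omega(\epsilon^{-6})$ calls are necessary for additive Gaussian noise.

**Paper Organization.** Section 2 states the setting. Section 3 presents PCSBA, its guarantee and the lower bound. Section 4 applies the results to common noise models, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

We write $w=(x,y)$ and
$$
p':=\frac p{p-1},\qquad \beta:=\frac{2-p}{p}\in[0,1),\qquad\text{so that}\qquad 2+p'\beta=p'.
$$
The pair $(h,H)$ stands for either $(f,F)$ or $(g,G)$, and we omit the random index of $H$. For a random vector $X$, the symbol $\|X\|_{L^q}$ denotes the $L^q$ norm of its Euclidean length. The first two assumptions follow [1].

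**Assumption 2.1.** The function $f$ is $\ell$-Lipschitz in $y$. The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz, and $g$ is $\mu$-strongly convex in $y$. Moreover, $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le R_0$. We set $\kappa:=\ell/\mu$.

**Assumption 2.2.** For both pairs $(h,H)$ and all $w$, we have $\mathbb E\nabla H(w)=\nabla h(w)$ and $\|\nabla H(w)-\nabla h(w)\|_{L^p}\le\sigma$.

The next assumption places the usual smoothness conditions on one scale.

**Assumption 2.3 (index $s\in[0,p']$).** Let $\bar s:=\max\{s,1\}$, and define $q\in[p,\infty]$ by $1/q+1/\bar s=1$.

(a) For $H\in\{F,G\}$ and all $w,w'$, we have $\|\nabla H(w)-\nabla H(w')\|_{L^q}\le\ell\|w-w'\|$. For $q=\infty$, this means that almost every sample is $\ell$-smooth.

(b) If $s<1$, then almost every sample of $G$ also satisfies $\|\nabla^2G(w)-\nabla^2G(w')\|\le\ell\|w-w'\|^{1-s}$ for all $w,w'$.

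This assumption compares one sample at two points. The algorithm never observes such a pair.

**Definition 2.1.** An SFO call at $w$ draws fresh indices $(\xi,\zeta)$ and returns $(\nabla F(w;\xi),\nabla G(w;\zeta))$. An algorithm chooses its queries and its output $\hat x$ as measurable functions of a random seed and the earlier responses.

Dividing $F$ and $G$ by $\ell$, **we assume $\ell=1$ from now on**. The general statements follow by replacing $(\epsilon,\sigma,\Delta)$ with $(\epsilon,\sigma,\Delta)/\ell$. Hidden constants depend only on $p$, and $\tilde{\mathcal O}$ also hides polylogarithmic factors in $\kappa,\sigma,\Delta,R_0,1/\epsilon$.

**Proposition 2.1** ([2, Lemma 2.2]). Under Assumption 2.1, the map $y^*$ is $\kappa$-Lipschitz and $\nabla\varphi$ is $L_\varphi$-Lipschitz with $L_\varphi=\mathcal O(\kappa^3)$. Moreover,
$$
\nabla\varphi(x)=\nabla_xf-\nabla^2_{xy}g\;v^*(x),\qquad v^*(x):=(\nabla^2_{yy}g)^{-1}\nabla_yf,
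$$
where all derivatives are evaluated at $(x,y^*(x))$.

It follows that $\|v^*\|\le\kappa$, and that $v^*$ is Lipschitz with constant $(\kappa+\kappa^2)(1+\kappa)\le4\kappa^3$.

## 3 Paired-Clipping Stochastic Bilevel Approximation

We use a smooth clipping operator. Let $\phi'$ be a smooth nonincreasing function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let $\phi(t)=\int_0^t\phi'$. Define
$$
\rho_\tau(v):=\tau\,\phi(\|v\|/\tau)\,\frac v{\|v\|},\qquad\rho_\tau(0):=0 .
$$
This map is the identity on the ball of radius $\tau$, and its values have norm at most $2\tau$.

We write $\mathrm{Mean}(X,\alpha)$ for the estimator of Lemma A.1. It uses independent copies of $X$ and is within $\alpha$ of $\mathbb EX$ with probability at least $1-\gamma$. In that event we say that the call *succeeds*.

### 3.1 The Algorithm Design

For a tail probability $\theta\in(0,1]$ and a center $c$, set $\tau=4\sigma\theta^{-1/p}$ and define
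$$
D_\theta(w',w;c):=\rho_\tau(\nabla H(w')-c)-\rho_\tau(\nabla H(w)-c).\tag{2}
$$
The two gradients come from **independent** SFO calls. They share only the center and the threshold. The bias of (2) is of order $\theta^{1/\bar s}\|w'-w\|$, so nearby points allow a low threshold and hence a low variance. We use (2) in two ways.

**Hessian-vector products.** Take $H=G$, a unit vector $e$ and an accuracy $a\in(0,1)$. Let $J=\lceil\max\{1-s,0\}\log_2(1/a)\rceil$. For $0\le j\le J$, let
$$
\theta_j=2^{-j}a^s,\qquad r_0=a,\qquad r_j=2^{\frac{j-1}{1-s}}a\ \ (j\ge1),\qquad n_j=\Big\lceil\frac{\sigma^2\theta_j^{-\beta}}{\kappa a^2r_j^2}\Big\rceil .
$$
Let $\bar D_{i,j}$ be the average of $n_j$ fresh copies of $D_{\theta_i}(w+r_je,w;c)$. We estimate $\nabla^2g(w)e$ by
$$
\mathrm{HVP}(w,e;c):=\frac{\bar D_{0,0}}{r_0}+\sum_{j=1}^J\frac{\bar D_{j,j}-\bar D_{j-1,j}}{r_j}.\tag{3}
$$
For $s\ge1$, only the first term is present. For $s<1$, the sum telescopes as in multilevel Monte Carlo [17]. A rarer layer of the noise has a smoother mean, so we differentiate it with a longer step. The longer step more than compensates for the larger variance of that layer.

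**Gradients.** Along the iterates $w_t$ we maintain estimates $\hat h_t$ of $\nabla h(w_t)$. We arrange the differences in a binary tree, a device also used in [18]. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$ and $\theta=(16\kappa\Lambda2^j)^{-\bar s}$. Then
$$
\hat h_t:=\begin{cases}\mathrm{Mean}(\nabla H(w_t),\alpha),&t=0\ \text{ or }\ \theta\le(\alpha/\sigma)^{p'},\\[2pt]
\hat h_{t'}+\mathrm{Mean}\big(D_\theta(w_t,w_{t'};\hat h_{t'}),\alpha/2\big),&\text{otherwise.}\end{cases}\tag{4}
$$
The parameters $\alpha$ and $\Lambda$ are given in (5).

Algorithm 1 inserts these estimators into the three-variable iteration of [15, 16, 7], with a normalized upper-level step as in [1]. Here $\Pi$ is the projection onto the ball of radius $\kappa$. We set $P_t=0$ if $v_t=0$, and $x_{t+1}=x_t$ if $d_t=0$.

**Algorithm 1 (PCSBA)**

1. Set $x_0=0$ and $v_0=0$. Starting from $y=0$, repeat $K$ times the step $y\leftarrow y-\mathrm{Mean}(\nabla_yG(0,y),b)$. Call the result $y_0$.
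2. For $t=0,\dots,T-1$:
   - compute $\hat f_t$ and $\hat g_t$ at $w_t=(x_t,y_t)$ by (4);
   - set $P_t=\|v_t\|\cdot\mathrm{HVP}\big(w_t,(0,v_t)/\|v_t\|;\hat g_t\big)$;
   - set $d_t=\hat f_{t,x}-P_{t,x}$ and $x_{t+1}=x_t-\eta\,d_t/\|d_t\|$;
   - set $y_{t+1}=y_t-\hat g_{t,y}$ and $v_{t+1}=\Pi(v_t-P_{t,y}+\hat f_{t,y})$.
3. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

### 3.2 Convergence Analysis

In this subsection, Assumptions 2.1–2.3 hold with $\sigma\ge1$, and $0<\epsilon\le\min\{1,\Delta\}$. We choose
$$
\begin{gathered}
\eta=\frac\epsilon{\kappa^4},\qquad T=\Big\lceil\frac{\kappa^4\Delta}{\epsilon^2}\Big\rceil,\qquad b=\frac\epsilon{\kappa^3},\qquad a=\frac{\epsilon}{\kappa^2\log_2(4\kappa^2/\epsilon)},\\
\Lambda=1+\lceil\log_2T\rceil,\qquad\alpha=\frac b\Lambda,\qquad K=\Big\lceil\kappa\ln\Big(2+\frac{R_0}b\Big)\Big\rceil,\qquad\gamma=\frac1{T(K+2T)}.
\end{gathered}\tag{5}
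$$
For a fixed center $c$, define the clipping bias
$$
B_\theta(w):=\nabla h(w)-c-\mathbb E\rho_\tau(\nabla H(w)-c).
$$
Then
$$
\mathbb ED_\theta(w',w;c)=\nabla h(w')-\nabla h(w)-\big(B_\theta(w')-B_\theta(w)\big).\tag{6}
$$
The key lemma says that $B_\theta$ varies slowly. We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 3.1.** We always have $\operatorname{Var}D_\theta(w',w;c)\le32\sigma^2\theta^{-\beta}$. If $\nabla h(w)$ and $\nabla h(w')$ are within $\tau/2$ of $c$, then
$$
\|B_\theta(w')-B_\theta(w)\|\le2\theta^{1/\bar s}\|w'-w\|.
$$
If in addition $s<1$, $h=g$ and $\|w'-w\|\le1$, then the Jacobian of $B_\theta$ satisfies
$$
\|\nabla B_\theta(w)\|\le\theta,\qquad\|\nabla B_\theta(w')-\nabla B_\theta(w)\|=\mathcal O\big(\theta\|w'-w\|^{1-s}\big).
$$

The next two lemmas apply this to the estimators (3) and (4).

**Lemma 3.2.** If $\|c-\nabla g(w)\|\le1$, then $\mathrm{HVP}(w,e;c)$ estimates $\nabla^2g(w)e$ with bias $\mathcal O(\epsilon/\kappa^2)$ and variance $\mathcal O(\epsilon^2/\kappa^3)$. It uses $\tilde{\mathcal O}\big(\kappa^{-1}\sigma^2(\kappa^2/\epsilon)^{4+s\beta}\big)$ SFO calls.

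**Lemma 3.3.** If all calls to Mean up to and including iteration $t$ succeed, then
$$
\|\hat f_t-\nabla f(w_t)\|\le b,\qquad\|\hat g_t-\nabla g(w_t)\|\le b,\qquad\|y_t-y^*(x_t)\|\le2\kappa b .
$$
Together, the calls to Mean use $\tilde{\mathcal O}\big(\kappa T(\sigma/b)^2+\kappa T(\sigma/b)^{p'/q}+\kappa(\sigma/b)^{p'}\big)$ SFO calls.

**Theorem 3.1.** With the parameters (5), Algorithm 1 satisfies $\mathbb E\|\nabla\varphi(\hat x)\|=\mathcal O(\epsilon)$. Its number of SFO calls is at most
$$
\tilde{\mathcal O}\left(\frac{\kappa^{11}\Delta\sigma^2}{\epsilon^6}\Big(\frac{\kappa^2}\epsilon\Big)^{s\beta}+\frac{\kappa^5\Delta}{\epsilon^2}\Big(\frac{\kappa^3\sigma}\epsilon\Big)^{p'/q}+\kappa\Big(\frac{\kappa^3\sigma}\epsilon\Big)^{p'}\right).
$$

For $p=2$, this recovers the known bound $\tilde{\mathcal O}(\kappa^{11}\Delta\sigma^2\epsilon^{-6})$ [1, 5]. For $p<2$, every term has smaller exponents of $\kappa$ and $1/\epsilon$ than the bound $\tilde{\mathcal O}(\kappa^{3+4p'}\Delta\sigma^{p'}\epsilon^{-2-2p'})$ of N²SBA. That bound, however, does not require Assumption 2.3.

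### 3.3 The Lower Complexity Bound

**Theorem 3.2.** There are universal constants $\kappa_0,c_0>0$, and a constant $c_p>0$ depending only on $p$, with the following property. Let $s\in[0,p']$, $\kappa\ge\kappa_0$, $\sigma\ge1$ and $0<\epsilon\le c_0\min\{1,\Delta\}$. For every algorithm that makes at most
$$
c_p\left(\frac{\Delta\sigma^2}{\epsilon^{6+s\beta}}+\frac\Delta{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{p'/q}+\Big(\frac\sigma\epsilon\Big)^{p'}\right)\tag{7}
$$
SFO calls, there is an instance satisfying Assumptions 2.1–2.3 on which $\mathbb E\|\nabla\varphi(\hat x)\|>\epsilon$. The instance has $d_y=1$ and $y^*(0)=0$, and $d_x$ depends only on the parameters.

For fixed $\kappa\ge\kappa_0$, Theorems 3.1 and 3.2 match up to logarithmic factors, simultaneously in $\epsilon$, $\sigma$ and $\Delta$. The first term of (7) is the new one. The last two already arise in single-level problems, where Fradin et al. [12, Theorem 3.1] proved them for zero-respecting algorithms and $q\le2$. We include short proofs in our model. For $q\ge2$ and for $q=p$, the middle term does not affect the exponent of $\epsilon$, which gives Table 1.

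The first term can be understood as follows. A perturbation of $g$ with gradient of size $\epsilon^2$ and Hessian of size $\epsilon$ can change the hypergradient by $\epsilon$. Assumption 2.3 allows us to concentrate this perturbation on a fraction $\epsilon^s$ of the samples. On those samples, Assumption 2.2 allows Gaussian noise of size $\sigma\epsilon^{-s/p}$. Learning the perturbation then takes $\sigma^2\epsilon^{-4-s\beta}$ calls.

The difficulty is to force $\Delta/\epsilon^2$ such tasks. Large noise cannot be switched on only near the current task, since that would destroy sample smoothness. We instead make all tasks share one block of variables, which carries the same noise everywhere. The upper-level function couples this block to the first unfinished task.

## 4 Application to Common Noise Models

In the following examples, the population functions satisfy Assumption 2.1, and $F$ is either exact or of the same type as $G$.

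**Additive noise.** If $\nabla G(w;\zeta)=\nabla g(w)+\zeta$, then $s=0$. The centered Pareto noise in the synthetic experiment of [1] has this form. PCSBA needs $\tilde{\mathcal O}(\epsilon^{-6}+\epsilon^{-p'})$ calls, with no symmetry or density assumption on $\zeta$.

**Heavy-tailed responses.** Let $G(x,y;u,l)=\psi(\langle u,y\rangle)-l\langle u,y\rangle+R(x,y)$. Suppose that the features $u$ are bounded, the first three derivatives of $\psi$ are bounded, and $\mathbb E|l|^p<\infty$. The response $l$ does not enter the Hessian, so again $s=0$.

**Heavy-tailed weights.** Let $G(w)=\omega L(w;\zeta)+R(w)$, where the losses $L$ are uniformly Lipschitz and smooth, and $\mathbb E|\omega|^p<\infty$. Then Assumption 2.3 holds with $q=p$, and PCSBA needs $\tilde{\mathcal O}(\epsilon^{-4-p'})$ calls.

## 5 Conclusion and Future Work

We determined how much smooth samples help in heavy-tailed bilevel optimization when each sample is queried once. The bounds match up to logarithmic factors in $\epsilon$, $\sigma$ and $\Delta$. We do not claim that the dependence on $\kappa$ is optimal, and we have not treated the ranges $\sigma\ll\ell$ and $q<p$. PCSBA also needs to know the problem parameters, and adaptation to the index $s$ is a natural next question.

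## Appendix A. Supporting Lemmas

The first lemma is the classical confidence amplification of [21].

**Lemma A.1.** Let $k\in(1,2]$, $\gamma\in(0,1/2)$ and $\|X-\mathbb EX\|_{L^k}\le V$. From $\mathcal O\big((1+V/\alpha)^{k/(k-1)}\log(1/\gamma)\big)$ independent copies of $X$, one can estimate $\mathbb EX$ to within $\alpha$ with probability at least $1-\gamma$.

*Proof.* Independent centered vectors satisfy $\mathbb E\|\sum_iX_i\|^k\le2\sum_i\mathbb E\|X_i\|^k$ [20, Lemma 10]. So an average of $n=\lceil(24V/\alpha)^{k/(k-1)}\rceil$ copies has expected error at most $\alpha/12$. By Markov's inequality, it is within $\alpha/3$ of $\mathbb EX$ with probability at least $3/4$.

Form $\lceil8\ln(1/\gamma)\rceil$ such averages. By Hoeffding's inequality, with probability at least $1-\gamma$, more than half of them are within $\alpha/3$ of $\mathbb EX$. Return an average that is within $2\alpha/3$ of more than half of the averages, or $0$ if there is none. On the preceding event such an average exists, and it is within $\alpha$ of $\mathbb EX$ because two majorities intersect. ∎

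We use $(k,V)=(p,\sigma)$ for raw gradients and $(k,V^2)=(2,32\sigma^2\theta^{-\beta})$ for $D_\theta$. These moment bounds hold at all points and centers. Hence every call to Mean has a deterministic cost and a conditional failure probability of at most $\gamma$.

**Lemma A.2.** Both $\rho_\tau$ and $R_\tau:=\mathrm{id}-\rho_\tau$ are $1$-Lipschitz. The map $R_\tau$ and its Jacobian vanish on the ball of radius $\tau$. For $k=1,2,3$, the $k$-th derivative of $\rho_\tau$ has norm $\mathcal O(\tau^{1-k})$, uniformly in the dimension.

*Proof.* The Jacobian of $\rho_1$ is symmetric, and its eigenvalues $\phi'(\|v\|)$ and $\phi(\|v\|)/\|v\|$ lie in $[0,1]$. Moreover, $\rho_1(v)=\psi(\|v\|^2)v$ for a fixed smooth function $\psi$, which equals $1$ on $[0,1]$ and is a multiple of $t^{-1/2}$ for $t\ge4$. The claims follow by differentiating and scaling. ∎

## Appendix B. Proofs for the Upper Bound

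### B.1 The Proof of Lemma 3.1

Let $N=\nabla H(w)-\nabla h(w)$. The vector $\rho_\tau(\nabla H(w)-c)$ is within $\min\{\|N\|,4\tau\}$ of the constant $\rho_\tau(\nabla h(w)-c)$. Its variance is therefore at most $(4\tau)^{2-p}\sigma^p\le16\sigma^2\theta^{-\beta}$. Adding the variances of the two independent terms in (2) proves the first claim.

Next, $B_\theta(w)=\mathbb ER_\tau(\nabla H(w)-c)$. Since this is an expectation, we may compare $B_\theta(w)$ and $B_\theta(w')$ using the same sample. Let $\mathcal T$ be the event that $\|\nabla H(w)-c\|>\tau$ or $\|\nabla H(w')-c\|>\tau$. Each alternative requires noise larger than $\tau/2$, so each has probability at most $\theta$. Outside $\mathcal T$, both values of $R_\tau$ vanish. Hölder's inequality gives
$$
\|B_\theta(w')-B_\theta(w)\|\le\mathbb E\big[\|\nabla H(w')-\nabla H(w)\|\mathbf 1_{\mathcal T}\big]\le(2\theta)^{1/\bar s}\|w'-w\|.
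$$

For $s<1$ we have $\|\nabla^2G\|\le1$. Dominated convergence then gives
$$
\nabla B_\theta(w)=\mathbb E\big[\nabla R_\tau(\nabla G(w)-c)\,\nabla^2G(w)\big].
$$
The integrand has norm at most $1$ and is nonzero with probability at most $\theta$. Its values at $w$ and $w'$ both vanish outside $\mathcal T$. On $\mathcal T$, they differ by at most $\|w'-w\|^{1-s}+\mathcal O(\|w'-w\|/\tau)$. Since $\tau\ge1$ and $\|w'-w\|\le1$, the last claim follows. ∎

### B.2 The Proof of Lemma 3.2

The definition of $J$ gives $r_j\le1$ for all $j$, and (5) gives $(J+1)a\le3\epsilon/\kappa^2$. Within distance $1$ of $w$, the gradient $\nabla g$ is within $2\le\tau/2$ of $c$. Thus Lemma 3.1 applies along all the segments used in (3).

For a map $B$, write $\delta_rB=(B(w+re)-B(w))/r$. By (6),
$$
\mathbb E\,\mathrm{HVP}=\delta_a\nabla g-\delta_aB_{\theta_0}+\sum_{j=1}^J\big(\delta_{r_j}B_{\theta_{j-1}}-\delta_{r_j}B_{\theta_j}\big).
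$$
The first term is within $a/2$ of $\nabla^2g(w)e$.

If $s\ge1$, the sum is empty and $\|\delta_aB_{\theta_0}\|\le2\theta_0^{1/s}=2a$.

If $s<1$, Lemma 3.1 gives $\delta_rB_\theta=\nabla B_\theta(w)e+\mathcal O(\theta r^{1-s})$. Every pair $(\theta,r)$ in the display satisfies $\theta r^{1-s}\le a$, because $\theta_0r_0^{1-s}=\theta_{j-1}r_j^{1-s}=a$. The Jacobians telescope to $-\nabla B_{\theta_J}(w)e$, whose norm is at most $\theta_J\le a$.

In both cases the bias is $\mathcal O((J+1)a)=\mathcal O(\epsilon/\kappa^2)$. By independence and Lemma 3.1, the variance is at most
$$
\sum_{j=0}^J\frac{64\sigma^2\theta_j^{-\beta}}{n_jr_j^2}\le64(J+1)\kappa a^2=\mathcal O(\epsilon^2/\kappa^3).
$$
Finally, $\theta_j^{-\beta}\le2^ja^{-s\beta}$ and $r_j\ge2^{j-1}a$. Hence $\sum_jn_j=\mathcal O(J+1+\kappa^{-1}\sigma^2a^{-4-s\beta})$. ∎

### B.3 The Proof of Lemma 3.3

**Accuracy.** A unit gradient step on $g(x,\cdot)$ contracts the distance to $y^*(x)$ by the factor $1-1/\kappa$. The initialization therefore gives
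$$
\|y_0-y^*(0)\|\le(1-1/\kappa)^KR_0+\kappa b\le2\kappa b.
$$
Let $\nu(t)\le\Lambda-1$ be the number of ones in the binary expansion of $t$. We prove by induction that
$$
\|y_t-y^*(x_t)\|\le2\kappa b,\qquad\|\hat h_t-\nabla h(w_t)\|\le(1+\nu(t))\alpha\le b .
$$
Both statements hold at $t=0$. Suppose that they hold at all times before $t$. Since $\kappa\eta=b$,
$$
\|y_t-y^*(x_t)\|\le(1-1/\kappa)2\kappa b+b+\kappa\eta=2\kappa b.
$$
Also, $\|w_{k+1}-w_k\|\le\eta+2\kappa b+b\le4\kappa b$ for all $k<t$.

In the first case of (4), the gradient error is at most $\alpha$. In the second case, we have $\alpha<\sigma\theta^{1/p'}$ and $\|w_t-w_{t'}\|\le4\kappa b2^j$. The distance from the center $\hat h_{t'}$ to either $\nabla h(w_t)$ or $\nabla h(w_{t'})$ is then at most
$$
5\kappa b2^j\le\alpha\theta^{-1/\bar s}\le\alpha/\theta\le\sigma\theta^{-1/p}\le\tau/2 .
$$
By Lemma 3.1, the bias of the increment is at most $2\theta^{1/\bar s}\cdot4\kappa b2^j=\alpha/2$. The call to Mean adds at most $\alpha/2$. Since $\nu(t)=\nu(t')+1$, the induction is complete.

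**Cost.** The initialization and iteration $0$ cost $\tilde{\mathcal O}(\kappa(\sigma/b)^{p'})$ calls. Now fix a level $j$, and put
$$
u=16\kappa\Lambda2^j,\qquad u_*=(\sigma/\alpha)^{p'/\bar s}\ge1.
$$
Since $2+p'\beta=p'$, either case of (4) costs $\tilde{\mathcal O}\big((\sigma/\alpha)^2\min\{u,u_*\}^{\bar s\beta}\big)$. At most $T/2^j=16\kappa\Lambda T/u$ iterations have level $j$. Moreover,
$$
u^{-1}\min\{u,u_*\}^{\bar s\beta}\le\max\{1,u_*^{\bar s\beta-1}\},\qquad(\sigma/\alpha)^2u_*^{\bar s\beta-1}=(\sigma/\alpha)^{p'/q}.
$$
Summing over at most $\Lambda$ levels proves the claim. ∎

### B.4 The Proof of Theorem 3.1

The number of calls is the cost in Lemma 3.3 plus $T$ times the cost in Lemma 3.2. Substituting (5) gives the stated bound. It remains to prove the accuracy.

Let $I_t$ be the indicator that all calls to Mean through iteration $t$ succeed. It is determined before $P_t$ is sampled, it is nonincreasing in $t$, and $\mathbb P(I_t=0)\le1/T$. Let $\mathbb E_t$ denote expectation conditional on the history before $P_t$ is sampled. On $\{I_t=1\}$, Lemma 3.2 and $\|v_t\|\le\kappa$ give
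$$
\|\mathbb E_tP_t-\nabla^2g(w_t)(0,v_t)\|=\mathcal O(\epsilon/\kappa),\qquad\mathbb E_t\|P_t-\mathbb E_tP_t\|^2=\mathcal O(\epsilon^2/\kappa).\tag{8}
$$

**Tracking $v^*$.** Write $v_t^*=v^*(x_t)$, $A_t=\nabla^2_{yy}g(w_t)$ and $\tilde v=v_t-P_{t,y}+\hat f_{t,y}$. On $\{I_t=1\}$, Lemma 3.3 gives
$$
\|A_tv_t^*-\nabla_yf(w_t)\|\le(\kappa+1)2\kappa b=\mathcal O(\epsilon/\kappa).
$$
Hence $\mathbb E_t\tilde v-v_t^*=(I-A_t)(v_t-v_t^*)+\mathcal O(\epsilon/\kappa)$. We have $\|I-A_t\|\le1-1/\kappa$, so convexity of the square and (8) yield
$$
\mathbb E_t\|\tilde v-v_t^*\|^2\le(1-1/\kappa)\|v_t-v_t^*\|^2+\mathcal O(\epsilon^2/\kappa).
$$
The projection does not increase the distance to $v_t^*$, and $\|v_{t+1}^*-v_t^*\|\le4\epsilon/\kappa$. Put $V_t^2=\mathbb E[I_t\|v_t-v_t^*\|^2]$. Young's inequality with parameter $1/(2\kappa)$ gives
$$
V_{t+1}^2\le\Big(1-\frac1{2\kappa}\Big)V_t^2+\mathcal O(\epsilon^2/\kappa).
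$$
Thus $V_t\le\kappa e^{-t/(4\kappa)}+\mathcal O(\epsilon)$. Since $T\ge\kappa^4/\epsilon$, we obtain $\frac1T\sum_tV_t=\mathcal O(\epsilon)$.

**Descent.** By Proposition 2.1 and Lemma 3.3, on $\{I_t=1\}$ we have
$$
\|d_t-\nabla\varphi(x_t)\|\le b+(1+\kappa)2\kappa b+\|v_t-v_t^*\|+\|P_t-\nabla^2g(w_t)(0,v_t)\|.
$$
Together with (8), this gives $\mathbb E[I_t\|d_t-\nabla\varphi(x_t)\|]\le V_t+\mathcal O(\epsilon)$. On every outcome, normalization ensures that
$$
\|\nabla\varphi(x_t)\|\le\sqrt{2L_\varphi\Delta}+L_\varphi\eta T=\mathcal O(\epsilon T).
$$
Hence $\mathbb E[(1-I_t)\|\nabla\varphi(x_t)\|]=\mathcal O(\epsilon)$.

For all vectors $u$ and $d$, with the convention $0/0=0$, we have
$$
\langle u,d/\|d\|\rangle\ge\|u\|-2\min\{\|d-u\|,\|u\|\}.
$$
Insert this into the smoothness inequality for $\varphi$ and sum over $t$. The result is
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\varphi(x_t)\|\le\frac\Delta{\eta T}+\frac{L_\varphi\eta}2+\frac2T\sum_{t=0}^{T-1}V_t+\mathcal O(\epsilon)=\mathcal O(\epsilon).\qquad∎
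$$

## Appendix C. Lower Bound for Stochastic Bilevel Optimization

As in [19], we split the objective into a noise-free part and a bounded hidden part. As in [6, 7], we carry the hidden part through a lower-level variable. The function that we split and the information argument differ from theirs. Symbols introduced in this appendix are local to it, and $C,C_0,\dots,C_3$ are universal constants.

### C.1 The Hard Function

Fix two smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac18,\infty)$;
- $V:\mathbb R\to[-1,0]$ is nondecreasing, vanishes on $[\frac14,\infty)$, and has $V'\ge1$ on $[\frac1{16},\frac18]$.

Let $d\ge n\ge1$, and let $U=(u_1,\dots,u_n)$ consist of unit vectors in $\mathbb R^d$. The variables are $n$ blocks $a=(a_1,\dots,a_n)\in(\mathbb R^d)^n$ and a shared block $z=(z',z'')\in\mathbb R^d\times\mathbb R^n$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define
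$$
\begin{aligned}
&\chi_i=\chi(\|a_i-u_i\|^2),\qquad\pi_i=(1-\chi_i)\prod_{j<i}\chi_j,\qquad M(a)=\sum_i\pi_i\,(\rho_3(a_i),e_i),\\
&W_i(z)=-\chi(\|z''-e_i\|^2)\,\langle u_i,\rho_3(z')\rangle,\qquad W=\sum_iW_i .
\end{aligned}
$$
The map $M$ selects the first block that has not reached its target and labels it with the address $e_i$. The functions $W_i$ have disjoint supports.

**Lemma C.1.** There is $C_1\ge1$ that bounds the first two derivatives of $M$, and the values and first three derivatives of $W$ and of every $W_i$.

*Proof.* For $W$ and $W_i$, this follows from Lemma A.2 and the disjoint supports.

For $M$, we differentiate along a unit direction $(v_1,\dots,v_n)$ and denote derivatives by dots. The function $1-\chi_j$ is nonnegative and has a bounded Hessian. Therefore
$$
|\dot\chi_j|\le C\|v_j\|\sqrt{1-\chi_j},\qquad|\ddot\chi_j|\le C\|v_j\|^2.
$$
Put $P_j=\prod_{l<j}\chi_l$, and put $P_{jk}=\prod_{l<k,\,l\ne j}\chi_l$ for $j<k$. Each $\pi_i$ is affine in each $\chi_j$, and direct differentiation gives
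$$
\sum_i\Big|\frac{\partial\pi_i}{\partial\chi_j}\Big|\le2P_j,\qquad\sum_i\Big|\frac{\partial^2\pi_i}{\partial\chi_j\partial\chi_k}\Big|\le2P_{jk}.
$$
Consider independent coins with success probabilities $\chi_j$. Summing over the positions of the first failure, and of the first two failures, gives
$$
\sum_j(1-\chi_j)P_j\le1,\qquad\sum_{j<k}(1-\chi_j)(1-\chi_k)P_{jk}\le1.
$$
The Cauchy–Schwarz inequality now yields $\sum_i|\dot\pi_i|\le2C$ and $\sum_i|\ddot\pi_i|\le2C+4C^2$. We also have $\sum_i\pi_i\le1$, and the vectors $(\rho_3(a_i),e_i)$ are bounded together with their first two derivatives. The product rule bounds $\dot M$ and $\ddot M$, and polarization gives the operator norm bound. ∎

Set $A=2C_1^2+6$ and $B=12C_1^2(C_1+1)$, and define
$$
Q(a)=\sum_i\Big[\tfrac12\|a_i\|^2+A\,V(\|a_i-u_i\|^2)\Big],\qquad\mathcal K(a,z)=Q(a)+B\sqrt{1+\|z-M(a)\|^2}.
$$
The hard function is $\Phi(a,z)=\mathcal K(a,z)+W(z)$.

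**Lemma C.2.** There are universal constants $C_2,c_1>0$ such that $\|\nabla^2\mathcal K\|\le C_2$ and $\Phi(0)-\inf\Phi\le C_2n$. Moreover, $\|\nabla\Phi(a,z)\|\ge c_1$ whenever $\|a_i-u_i\|>\frac12$ for some $i$.

*Proof.* The Hessian of $Q$ is block diagonal with bounded blocks. The function $\sqrt{1+\|\cdot\|^2}$ has a bounded gradient and Hessian. So Lemma C.1 bounds $\nabla^2\mathcal K$. The gap bound follows from $\Phi(0)=\sqrt2B$ and $\Phi\ge-An-C_1$.

For the last claim, we first show that $\Psi=Q+W\circ M$ satisfies $\|\nabla\Psi(a)\|\ge\frac13$.

*Case 1: some $j$ has $\|a_j-u_j\|^2\in[\frac1{16},\frac18]$.* Then $\|\nabla_{a_j}Q\|\ge A/2-2$, while $\|\nabla(W\circ M)\|\le C_1^2$. Hence $\|\nabla\Psi\|\ge1$.

*Case 2: there is no such $j$.* Then every $\chi_j$ is locally equal to $0$ or to $1$. Let $k$ be the first index with $\|a_k-u_k\|^2>\frac18$, which exists by hypothesis. Near $a$,
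$$
W(M(a))=-\langle u_k,\rho_3(\rho_3(a_k))\rangle.
$$
If $\|a_k\|<3$, then $\nabla_{a_k}\Psi=(1+2AV')(a_k-u_k)$, whose norm is at least $8^{-1/2}>\frac13$. If $\|a_k\|\ge3$, the term with $V$ vanishes and $\|\nabla_{a_k}\Psi\|\ge3-1$.

We now pass from $\Psi$ to $\Phi$. We may assume that $\|\nabla\Phi\|\le1$. Put $\delta=z-M(a)$. Since
$$
\nabla_z\Phi=\frac{B\delta}{\sqrt{1+\|\delta\|^2}}+\nabla W(z),
$$
we have $\|\delta\|\le2(C_1+1)/B=1/(6C_1^2)$. The chain rule gives
$$
\nabla_a\Phi+\nabla M^\top\nabla_z\Phi=\nabla\Psi(a)+\nabla M^\top\big(\nabla W(z)-\nabla W(M(a))\big).
$$
The last term has norm at most $C_1^2\|\delta\|\le\frac16$. Hence $(1+C_1)\|\nabla\Phi\|\ge\frac16$. ∎

### C.2 The Information Bound

Fix a scale $r>0$, and write a query as $(x,y)$ with $x=(a,z)$ and $y\in\mathbb R$. We say that the query *hits* $i$ if $\|a_i/r-u_i\|\le\frac12$. It *addresses* $i$ if $\|z''/r-e_i\|^2\le\frac18$. Every query addresses at most one index.

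Let $S=\sum_iS_i(z,y)$, where $S_i$ depends on $U$ only through $u_i$. Suppose that $\|\nabla S_i\|\le\varsigma$, and that $\nabla S_i=0$ at queries that do not address $i$. For $m\in(0,1]$, define the random function
$$
\hat S(z,y)=\omega\Big[\frac{S(z,y)}m+\sigma m^{-1/p}\langle Z,(z,y)\rangle\Big].
$$
Here $\omega\sim\mathrm{Bernoulli}(m)$ and $Z\sim\mathcal N(0,I_D/D)$ are independent, and $D=d+n+1\le3d$. Then $\mathbb E\hat S=S$. Since $\|\omega/m\|_{L^p}=m^{-1/p'}$ and $\|Z\|_{L^p}\le1$, we also have
$$
\|\nabla\hat S-\nabla S\|_{L^p}\le2\varsigma m^{-1/p'}+\sigma.\tag{9}
$$

**Lemma C.3.** Let $u_1,\dots,u_n$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Suppose that each query returns $\nabla\mathcal K(x/r)$ and a fresh copy of $(\omega,\nabla\hat S(z,y))$. If an algorithm makes
$$
N\le\frac{n\sigma^2}{24\,\varsigma^2m^\beta}
$$
queries, and $d\ge\max\{n,12,8\ln(N+1)\}$, then $\mathbb E\|\nabla\Phi(\hat x/r)\|\ge c_1/2$.

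*Proof.* Regard the output as one more query, which is not answered. Let $N_i$ count the answered queries that address $i$. Since $\sum_iN_i\le N$, we can fix $i$ with $\mathbb EN_i\le N/n$. Let $E$ be the event that some query hits $i$.

Define a reference oracle by deleting $S_i$ from $S$, and by replacing $\chi_i$ and $V(\|a_i-u_i\|^2)$ with zero in $\mathcal K$. This oracle does not depend on $u_i$. So the queries made against it are independent of $u_i$.

A hit requires $\langle u_i,a_i/\|a_i\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, the probability of $E$ under the reference oracle is at most $(N+1)e^{-3d/8}\le e^{-d/4}$.

Now stop each run at the first query that hits $i$, before that query is answered. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $U$, the seed and the stopped transcript under the true and the reference oracle, respectively.

At a query that does not hit $i$, both oracles return the same value of $\nabla\mathcal K$. The laws of $(\omega,\nabla\hat S)$ differ only if the query addresses $i$. In that case, conditionally on $\omega=1$, they are Gaussians with covariance $\sigma^2m^{-2/p}I_D/D$ whose means differ by at most $\varsigma/m$. The Kullback–Leibler divergence of this response is thus at most
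$$
m\cdot\frac{D(\varsigma/m)^2}{2\sigma^2m^{-2/p}}\le\frac{3d\,\varsigma^2m^\beta}{2\sigma^2}.
$$
Stopping can only reduce the number of queries that address $i$. The chain rule therefore gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{3d\,\varsigma^2m^\beta}{2\sigma^2}\cdot\frac Nn\le\frac d{16}.
$$
By data processing, $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(E)\ln(1/\mathbb Q(E))-\ln2$. Hence
$$
\mathbb P(E)\le\frac14+\frac{4\ln2}d\le\frac12.
$$
Outside $E$, Lemma C.2 gives $\|\nabla\Phi(\hat x/r)\|\ge c_1$. ∎

### C.3 The Proof of Theorem 3.2

We give one family of instances for each term of (7). This suffices because the largest term is at least one third of the sum.

In the first two families, all regularity constants are at most a universal $C_0\ge1$, and the noise level is at most $C_0\sigma$. The gap is at most $\Delta$, and $g$ is $\frac12$-strongly convex in $y$. Dividing $F$ and $G$ by $C_0$ then gives an admissible instance for every $\kappa\ge\kappa_0:=2C_0$.

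Put $\lambda=4C_0\epsilon/c_1$. By the choice of $c_0$, we may assume that $\lambda$ is below any given universal constant. Before the division, both families have
$$
\varphi(x)=\lambda r\,\Phi(x/r),\qquad n=\lfloor\Delta/(C_2\lambda r)\rfloor,
$$
so the gap is at most $\Delta$ by Lemma C.2. Their SFO responses can be computed from the responses in Lemma C.3. Whenever that lemma applies, some fixed $U$ therefore gives
$$
\mathbb E\|\nabla\varphi(\hat x)\|\ge\frac{\lambda c_1}{2C_0}=2\epsilon
$$
after the division.

**The first term.** Take $r=\lambda$ and $m=r^s$. Then $n\ge1$ when $c_0$ is small. Define
$$
S_i(z,y)=-r^3\rho_1(y/r)\,W_i(z/r),\qquad F=f=r^2\mathcal K(x/r)+y,\qquad G=\tfrac12y^2+\hat S .
$$
Thus $g=\frac12y^2+S$. For $k=1,2,3$, the $k$-th derivatives of $S$ and of each $S_i$ are bounded by $C_3r^{3-k}$. For small $r$, the function $g$ is therefore $\frac12$-strongly convex in $y$, and the Lipschitz constants in Assumption 2.1 are universally bounded.

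The point $y=r^2W(z/r)$ satisfies $|y/r|\le C_1r\le1$. So $\rho_1'(y/r)=1$, and $\nabla_yg=0$ at this point. Consequently,
$$
y^*(x)=r^2W(z/r),\qquad y^*(0)=0,\qquad\varphi(x)=r^2\Phi(x/r).
$$

We have $\varsigma=C_3r^2$, and $m^{-1/p'}\le1/r$ because $s\le p'$. By (9), the noise level is at most $2C_3r+\sigma\le2\sigma$.

We next check Assumption 2.3. The gradient of a sample $G$ is $(1+C_3r\omega/m)$-Lipschitz, and
$$
\|r\omega/m\|_{L^q}=rm^{-1/\bar s}=r^{1-s/\bar s}\le1 .
$$
This gives part (a). For $s<1$, part (b) follows from
$$
\|\nabla^2G(w)-\nabla^2G(w')\|\le\frac{C_3}{r^s}\min\{2r,\|w-w'\|\}\le2C_3\|w-w'\|^{1-s}.
$$
Lemma C.3 now shows that the required number of calls is at least
$$
\frac{n\sigma^2}{24C_3^2\,r^{4+s\beta}}=\Omega\Big(\frac{\Delta\sigma^2}{\epsilon^{6+s\beta}}\Big).
$$
For $s=0$ we have $\omega\equiv1$, so the noise is additive and Gaussian.

**The second term.** Take $m=(\lambda/\sigma)^{p'}$ and $r=\lambda m^{-1/\bar s}\ge\lambda$. If $n=0$, then
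$$
\Delta\lambda^{-2}(\sigma/\lambda)^{p'/q}<C_2(\sigma/\lambda)^{p'},
$$
so the second term of (7) is at most a constant multiple of the third. Otherwise, define
$$
S_i=\lambda r\,W_i(z/r),\qquad F=\lambda r\,\mathcal K(x/r)+\hat S,\qquad G=g=\tfrac12y^2 .
$$
Here $\varsigma=C_1\lambda$, so the noise level is at most $(2C_1+1)\sigma$ by (9). The Lipschitz constant of $\nabla F$ has $L^q$ norm at most
$$
\frac\lambda r\big(C_2+C_1m^{-1/\bar s}\big)\le C_1+C_2.
$$
Lemma C.3 gives the lower bound
$$
\Omega\big(n(\sigma/\lambda)^{2+p'\beta}\big)=\Omega\Big(\frac\Delta{\lambda^2}\Big(\frac\sigma\lambda\Big)^{p'-p'/\bar s}\Big)=\Omega\Big(\frac\Delta{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{p'/q}\Big).
$$

**The third term.** Let $x\in\mathbb R$, $m=(8\epsilon/\sigma)^{p'}$ and $\omega\sim\mathrm{Bernoulli}(m)$. For a sign $\iota\in\{\pm1\}$, set
$$
F=\tfrac12x^2-4\iota\epsilon\,\omega x/m,\qquad G=g=\tfrac12y^2.
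$$
The noise level is at most $8\epsilon m^{-1/p'}=\sigma$, and the gap is $8\epsilon^2\le\Delta$. Assumption 2.3 holds for every $s$.

With at most $1/(4m)$ calls, all draws of $\omega$ vanish with probability at least $3/4$. On this event, the output does not depend on $\iota$. Since $|\hat x-4\epsilon|+|\hat x+4\epsilon|\ge8\epsilon$, one of the two signs gives $\mathbb E|\varphi'(\hat x)|\ge3\epsilon$. ∎

## References

[1] Zhuanghua Liu and Luo Luo. Stochastic bilevel optimization with heavy-tailed noise. arXiv:2509.14952, 2025.

[2] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[3] K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.

[4] J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.

[5] L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 26(109), 2025.

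[6] Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[7] L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

[8] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

[9] J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.

[10] X. Zhang, Y. Zhang, H. Liang, and H. Gao. Nonconvex decentralized stochastic bilevel optimization under heavy-tailed noise. arXiv:2509.15543.

[11] Zijian Liu, J. Zhang, and Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. arXiv:2302.06763, 2023.

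[12] A. Fradin, A. Sadiev, L. Condat, and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.

[13] A. Armacki, D. Bajović, D. Jakovetić, and S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.

[14] When shared inputs prevent heavy tails from slowing model selection: A minimax separation. arXiv:2612.30107, 2026.

[15] M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[16] Y. Yang, P. Xiao, and K. Ji. Achieving $\mathcal O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. NeurIPS, 2023.

[17] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 56(3), 2008.

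[18] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 199, 2023.

[20] F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. AISTATS, 2025.

[21] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
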